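# Conditional Independence Testing with Two Inconsistent Generators: Deficiency and a Sharp Information Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional independence test of Zhang, Huang, Yang and Shao (2024) matches its oracle when two conditional generators converge to the true conditional laws and the product of their errors is $o(n^{-1/2})$. We show that neither generator has to converge. After a spectral projection of the residuals, the error of each generator can be replaced by its deficiency plus an information penalty. The deficiency is the error left after the best post-processing by an unknown Markov kernel, on which no regularity is imposed. The projected test keeps the oracle null limit, bootstrap validity and local power. The resulting product condition is necessary as well as sufficient for uniform oracle equivalence. With zero deficiencies, it says that the product of the two $\chi^2$-informations is $o(n)$. This covers models in which no learner can uniformly meet the original condition. We also find the minimax separation rate when the law of the conditioning variable is known.

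*Keywords:* Conditional Independence Test; Double Robustness; Generative Models; Le Cam Deficiency; Minimax Rate.

## 1 Introduction

Given $n$ independent copies of $(X,Y,Z)\in\mathbb R^{d_X}\times\mathbb R^{d_Y}\times\mathbb R^{d_Z}$, we test the conditional independence (CI) hypothesis $H_0:X\perp\!\!\!\perp Y\mid Z$. The problem underlies causal discovery and variable selection. For continuous $Z$, no test has both uniform validity and nontrivial power without side information (Shah and Peters, 2020).

Zhang, Huang, Yang and Shao (2024), henceforth ZHYS, take this information from two generators that sample approximately from $P_{X|Z}$ and $P_{Y|Z}$. Let $e_X,e_Y$ be their errors in conditional maximum mean discrepancy. Theorem 1 of ZHYS gives the oracle null limit if

$$
\mathbb E e_X^2=O(n^{-2\alpha_X}),\quad \mathbb E e_Y^2=O(n^{-2\alpha_Y}),\quad \alpha_X,\alpha_Y>0,\quad \alpha_X+\alpha_Y>\tfrac12. \tag{1}
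$$

A generator can capture how $X$ depends on $Z$ and still violate (1). It may use the wrong decoder, add too little noise, or replay its training data.

### 1.1 Related literature

Product conditions appear in Shah and Peters (2020) and Shi et al. (2021). Later work gives uniform level guarantees (Miyazaki and Uematsu, 2025; Bergen et al., 2026) and treats random objects (Zhang, Yang and Shao, 2026). These results still require a small product of estimation errors. He et al. (2025) study the size distortion that such errors cause. Balakrishnan et al. (2023) show that the product rate is optimal for estimating an expected conditional covariance when only error bounds are available.

In semiparametric estimation, calibration can compensate for one inconsistent nuisance estimator (van der Laan et al., 2024), and a learner's first-order stochastic error can be removed (Gu et al., 2026). Closest in motivation are Schulte et al. (2025) and Aradillas Fernandez et al. (2026), who adjust for pretrained representations. They require sufficiently fast regression on top of the representation. Such rates can be unattainable in our setting (Proposition 1).

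Several of our tools are borrowed. Projecting out many regressors so that only approximation errors multiply goes back to Donald and Newey (1994); see also Cattaneo et al. (2018). Our overlap matrix is that of correspondence analysis, and its spectrum and $\chi^2$-information are used in representation learning by Zhai et al. (2023). Deficiency is due to Le Cam (1964), and its role here resembles that of a proxy in Miao et al. (2018). The second-order estimator and the random-sign mixtures in the appendix adapt Robins et al. (2008, 2009).

### 1.2 Our contributions

We project the ZHYS residuals away from at most $2p$ directions computed from the generators. Theorem 1 then replaces each error $e_W$, $W\in\{X,Y\}$, by

$$
\min\Big\{e_W,\ \delta_W+\sqrt{I_W/(p+1)}\Big\},
$$

where $\delta_W\le e_W$ is the deficiency and $I_W$ the information. Any $p=o(n)$ is allowed. The test is therefore valid under (1), and also in cases where both errors stay bounded away from zero.

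Theorem 4 shows that the new condition is sharp among all statistics. Proposition 1 shows that it holds on classes where the best attainable $\alpha_X+\alpha_Y$ is at most $1/4+\eta$, for any given $\eta>0$. Theorem 5 gives the minimax separation rate on both sides of the threshold.

We assume bounded kernels, as used in the experiments of ZHYS. Their theorem also admits unbounded kernels under moment conditions, which we do not treat.

### 1.3 Organization and notations

Section 2 constructs the test, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs are in the appendix.

For $W\in\{X,Y,Z\}$, let $\mathcal K_W$ be a continuous positive definite kernel with $\mathcal K_W(w,w)\le1$ and feature map $\phi_W(w)=\mathcal K_W(w,\cdot)$. Write $Qf=\int f\,dQ$, and $\Lambda f(x)=\int f(x')\Lambda(x,dx')$ for a Markov kernel $\Lambda$. Matrices act on arrays of Hilbert space elements by $(Ra)_i=\sum_lR_{il}a_l$. Constants $C$ depend only on the number of folds.

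## 2 CI Testing Using Inconsistent Generators

### 2.1 Population-level measure and plug-in statistic

We first recall the construction of ZHYS. From now on $W\in\{X,Y\}$. Put

$$
g_W(z)=\mathbb E[\phi_W(W)\mid Z=z],\qquad \varepsilon_W=\phi_W(W)-g_W(Z),\qquad \zeta=\varepsilon_X\otimes\varepsilon_Y\otimes\phi_Z(Z).
$$

Let $\mu=\mathbb E\zeta$ and $\Sigma=\mathbb E[\zeta\otimes\zeta]$. Their CI measure is $\|\mu\|^2$. For Gaussian or Laplacian kernels it vanishes exactly under $H_0$.

Split the sample into a fixed number $J$ of folds $\mathcal J_j$ of size $n_0=n/J\ge2$. For an array $a=(a_i)_{i\le n}$ define

$$
T(a)=\frac1J\sum_{j=1}^J\frac1{n_0(n_0-1)}\sum_{\substack{i,l\in\mathcal J_j\\ i\ne l}}\langle a_i,a_l\rangle .
$$

The oracle statistic is $T_J=T(\zeta)$.

On fold $j$, the generator for $W$ is a Markov kernel $z\mapsto Q^W_z$ obtained without using that fold. We suppress its dependence on $j$ and write $\mathbb E_j$ for expectation given the two generators. With conditionally independent draws $\widehat W_i^{(m)}\sim Q^W_{Z_i}$, set

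$$
\widehat\varepsilon_{W,i}=\phi_W(W_i)-\frac1M\sum_{m=1}^M\phi_W(\widehat W_i^{(m)}).
$$

The ZHYS statistic $\widehat T_J$ uses $\widehat\varepsilon$ in place of $\varepsilon$. The errors in (1) are

$$
e_W^2=\mathbb E_Z\|\Delta_W(Z)\|^2,\qquad \Delta_W(z)=g_W(z)-Q^W_z\phi_W .
$$

### 2.2 Deficiency and information of a generator

**Definition 1.** The *deficiency* of $Q^W$ is

$$
\delta_W=\inf_\Lambda\big\{\mathbb E_Z\|g_W(Z)-Q_Z^W\Lambda\phi_W\|^2\big\}^{1/2},
$$

where $\Lambda$ ranges over all Markov kernels from $\mathbb R^{d_W}$ to itself. With $\nu=\mathbb E_ZQ_Z^W$ and $q_z=dQ^W_z/d\nu$, its *information* is

$$
I_W=\mathbb E_Z\int q_Z^2\,d\nu .
$$

We set $I_W=\infty$ if the densities do not exist almost surely.

Taking $\Lambda$ to be the identity gives $\delta_W\le e_W$. Also, $\delta_W$ is at most Le Cam's deficiency $\inf_\Lambda\sup_z\|P_{W|Z=z}-Q_z^W\Lambda\|_1$. The kernel $\Lambda$ may depend on the true law and the training data, and we never estimate it.

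The quantity $I_W-1$ is the $\chi^2$ mutual information between $Z$ and a generated sample. It depends only on the generator and $P_Z$.

### 2.3 Sample test statistic

Fix a fold. Let $\bar Q=n_0^{-1}\sum_iQ^W_{Z_i}$ and $f_i=dQ^W_{Z_i}/d\bar Q$; these densities always exist. The *overlap matrix* is

$$
G^W_{il}=\frac1{n_0}\int f_if_l\,d\bar Q,\qquad i,l\in\mathcal J_j. \tag{2}
$$

For $0\le p<n_0$, let $\Pi$ be the orthogonal projection onto the span of $p$ leading eigenvectors of $G^X$ and $p$ leading eigenvectors of $G^Y$, chosen measurably. Put $R=\mathrm{Id}-\Pi$. Working fold by fold, define

$$
\widetilde\zeta_i=(R\widehat\varepsilon_X)_i\otimes(R\widehat\varepsilon_Y)_i\otimes\phi_Z(Z_i),\qquad \widetilde T_J=T(\widetilde\zeta).
$$

In matrix terms, the residual Gram matrices $\widehat U,\widehat V$ of ZHYS become $R\widehat UR$ and $R\widehat VR$. For $p=0$ we have $\widetilde T_J=\widehat T_J$.

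Write $|a|_j^2=n_0^{-1}\sum_{i\in\mathcal J_j}\|a_i\|^2$, and identify $\Delta_W$ with the array $(\Delta_W(Z_i))_i$. Let $\sigma_W^2$ be the $\mathbb E_j$-expectation of the $(p+1)$th largest eigenvalue of $G^W$.

**Lemma 1.** *For every law and every generator,*

$$
\big(\mathbb E_j|R\Delta_W|_j^2\big)^{1/2}\le\min\{e_W,\ \delta_W+2\sigma_W\},\qquad \sigma_W^2\le\frac{I_W}{p+1}.
$$

### 2.4 Computation and size calibration via wild bootstrap

Formula (2) uses the generator's likelihood ratios. If only samples are available, choose a finite Borel partition $\mathcal A$ of $\mathbb R^{d_W}$, which may depend on the generator. In (2), replace $Q^W_{Z_i}$ by the cell frequencies of $M'$ fresh draws from it.

Let $\bar q_z$ be the cellwise $\nu$-average of $q_z$, and put $\omega_W^2=\mathbb E_Z(\int|q_Z-\bar q_Z|\,d\nu)^2$. Set $\omega_W=\infty$ if the densities do not exist.

**Lemma 2.** *For this version, Lemma 1 holds with $\delta_W$ replaced by $\delta_W+2\omega_W+2/\sqrt{M'}$ and $I_W$ replaced by $I_W+|\mathcal A|/M'$.*

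If $I_W<\infty$, martingale convergence gives $\omega_W\to0$ along nested partitions that generate the Borel sets. Once $\omega_W\le n^{-1/2}$ and $M'\ge\max(n,|\mathcal A|)$, the bound in terms of $\delta_W$ and $I_W$ is recovered up to a constant. The resolution needed does not depend on $\Lambda$. Theorems 1–3 hold for this version with the same replacements.

For calibration, draw independent $\eta_i\sim N(0,1)$ and set $\widetilde T_J^*=T((\eta_i\widetilde\zeta_i)_i)$. The level-$\gamma$ test rejects when $\widetilde T_J$ exceeds the conditional $(1-\gamma)$-quantile of $\widetilde T_J^*$.

## 3 Theoretical Properties

### 3.1 Limiting distribution and bootstrap consistency under $H_0$

The law of the data may vary with $n$ unless stated otherwise.

**Assumption 1.** $M\to\infty$ and $p=o(n)$. There are positive deterministic $\rho_X,\rho_Y\to0$ with $\sqrt n\rho_X\rho_Y\to0$ such that, on every fold,

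$$
\min\{e_W,\ \delta_W+\sigma_W\}=O_p(\rho_W),\qquad W\in\{X,Y\}.
$$

**Remark 1.** For Gaussian or Laplacian kernels, Assumption 2 of ZHYS consists of (1) and $M\to\infty$. It implies Assumption 1 with $\rho_W=n^{-\alpha_W}$ for every $p=o(n)$, even if $I_W=\infty$. Taking $p=0$ below recovers their Theorem 1, including its remainder.

**Theorem 1.** *Under $H_0$ and Assumption 1,*

$$
\widetilde T_J-T_J=O_p\Big(n^{-1}\big[M^{-1/2}+\sqrt{p/n}+\rho_X+\rho_Y\big]+n^{-1/2}\rho_X\rho_Y\Big)=o_p(n^{-1}). \tag{3}
$$

*If the law is fixed, then*

$$
n\widetilde T_J\xrightarrow{D}T^\dagger=\sum_{j=1}^J\sum_{s\ge1}\lambda_s(\chi^2_{js}-1),
$$

*where the $\lambda_s$ are the eigenvalues of $\Sigma$ and the $\chi^2_{js}$ are independent $\chi^2_1$ variables.*

This is the limit in ZHYS, since $\Sigma$ and the integral operator with kernel $\langle\zeta_1,\zeta_2\rangle$ have the same nonzero eigenvalues.

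**Theorem 2.** *Under Assumption 1 and a fixed null law, the conditional law of $n\widetilde T_J^*$ converges weakly in probability to that of $T^\dagger$. If $\Sigma\ne0$, the rejection probability tends to $\gamma$.*

### 3.2 Power analysis under local alternatives

Let $c_P^2=\mathbb E\|\mathbb E[\varepsilon_X\otimes\varepsilon_Y\mid Z]\|^2$, so that $\|\mu\|\le c_P$. Under the local alternatives of ZHYS, both $c_P$ and $\mu$ are fixed multiples of $n^{-\alpha}$.

**Theorem 3.** *Suppose Assumption 1 holds.*

1. *If $c_P=O(n^{-1/2})$, then (3) holds. Suppose also that $\sqrt n\mu\to\mu_0$ and that $\Sigma\to\Sigma_0\neq0$ in trace norm. Then*
$$
n\widetilde T_J\xrightarrow{D}T^\dagger(\mu_0)=\sum_{j=1}^J\big(\|\mathcal G_j+\mu_0/\sqrt J\|^2-\operatorname{tr}\Sigma_0\big),
$$
*with independent $\mathcal G_j\sim N(0,\Sigma_0)$. The power tends to the probability that $T^\dagger(\mu_0)$ exceeds the $(1-\gamma)$-quantile of $T^\dagger(0)$, as it does for the oracle test.*
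2. *If $\sqrt n\|\mu\|\to\infty$ and $c_P=O(\|\mu\|)$, the power tends to one.*

### 3.3 Sharpness and minimax separation

In this subsection the kernels are Gaussian or Laplacian, and $P_Z$ is any fixed atomless law. Let $\epsilon_W\in[0,1]$ and $k_W\in[2,n]$ depend on $n$.

Call a nonrandom pair $Q=(Q^X,Q^Y)$ *admissible* if $I_W\le k_W$ for both $W$. Let $\mathcal P(Q)$ be the set of laws with marginal $P_Z$ and $\delta_W\le\epsilon_W$ for both $W$. Let $\mathcal P_0(Q)$ be its null members. Put

$$
b(L)=\big(\epsilon_X+\sqrt{k_X/L}\big)\big(\epsilon_Y+\sqrt{k_Y/L}\big).
$$

A statistic $T'$ is *oracle equivalent* if $n(T'-T_J)\to0$ in probability, uniformly over $\mathcal P_0(Q)$.

**Theorem 4.** *Suppose $\epsilon_W\to0$ and $k_W=o(n)$.*

1. *If $u_n=\sqrt n\,b(n)\to0$, then $\widetilde T_J$ with $p=\lfloor n\sqrt{u_n}\rfloor$ and $M\to\infty$ is oracle equivalent for every admissible sequence $Q$.*
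2. *Otherwise there is an admissible sequence $Q$ for which no statistic is oracle equivalent, even one that knows $P_Z$ and $Q$.*

For $\epsilon_X=\epsilon_Y=0$, the threshold is exactly $k_Xk_Y=o(n)$. The next result shows that better training cannot bring this range within (1).

**Proposition 1.** *Let $\epsilon_X=\epsilon_Y=0$. There is an admissible $Q$ such that, for both $W$ and every estimator $\check g_W$,*

$$
\sup_{P\in\mathcal P_0(Q)}\mathbb E\|\check g_W-g_W\|^2_{L_2(P_Z)}\ge c\sqrt{k_W/n},
$$

*where $c>0$ depends only on the kernels.*

Take $k_X=k_Y=n^\beta$ with $0<\beta<1/2$. Exponents valid uniformly over the class must then satisfy $\alpha_X+\alpha_Y\le(1-\beta)/2<1/2$. Yet $\widetilde T_J$ is oracle equivalent.

Finally, let $r_n^*$ be the infimum of all $r$ with the following property. For every admissible $Q$, some test has size at most $1/4$ on $\mathcal P_0(Q)$ and power at least $3/4$ on $\{P\in\mathcal P(Q):\|\mu\|\ge r\}$. The test may use $P_Z$, $Q$ and the bounds $\epsilon_W,k_W$.

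**Theorem 5.** *Up to constants depending only on the kernels and $P_Z$,*

$$
r_n^*\asymp n^{-1/2}+\epsilon_X\epsilon_Y+\Big(\frac{\epsilon_X^2k_Y+\epsilon_Y^2k_X}{n^2}\Big)^{1/4}+\Big(\frac{k_Xk_Y}{n^4}\Big)^{1/6}.
$$

## 4 Examples

### 4.1 Post nonlinear noise model with a missing decoder

Let $X=h(m(Z)+\xi)$, where $\xi\sim N(0,\mathrm{Id}_{d_X})$ is independent of $Z$ and $h$ is an unknown measurable map. Suppose the generator is $N(\widehat m(z),s^2\mathrm{Id})$ with $0<s\le1$ and $\|\widehat m(z)\|\le r$. It omits $h$ and may have too little noise.

Let $\Lambda$ add the missing noise and apply $h$. Pinsker's inequality gives $\delta_X\le\|\widehat m-m\|_{L_2(P_Z)}$. With $Z'$ an independent copy of $Z$, Jensen's inequality gives

$$
I_X\le\mathbb E_{Z,Z'}\exp\{\|\widehat m(Z)-\widehat m(Z')\|^2/s^2\}\le e^{4r^2/s^2}.
$$

Neither bound involves $h$ or the dimensions.

Now suppose $X$ and $Y$ are conditionally i.i.d. and share their kernel and this generator, with $\widehat m=m$. Theorem 1 applies whenever $\sqrt n\ll p\ll n$. If $e_X>0$ and $\mathcal K_Z>0$, however,

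$$
\widehat T_J\xrightarrow{p}\mathbb E\big[\langle\Delta_X(Z),\Delta_X(Z')\rangle^2\mathcal K_Z(Z,Z')\big]>0 .
$$

The bootstrap threshold is $O_p(1/n)$, so the unprojected test rejects this true null with probability tending to one.

### 4.2 Generators that replay training data

Suppose the generator returns the stored response $X_l$ with probability $w_l(z)$, for $l\le n_T$, and that these responses are distinct. Letting $\Lambda$ send $X_l$ to $P_{X|Z=Z_l}$ gives

$$
\delta_X\le\Big\|g_X-\sum_lw_l(\cdot)g_X(Z_l)\Big\|_{L_2(P_Z)}.
$$

The matrix $G^X$ has rank at most $n_T$, so $\sigma_X=0$ when $p\ge n_T$. Only the smoothing bias remains. The noise in the stored responses, which makes one-nearest-neighbor sampling inconsistent, does not enter.

## 5 Conclusion

Oracle behavior does not require generators that reproduce the conditional laws. It suffices that they retain the relevant information about $Z$ without carrying too much information in total, and Theorem 4 gives the exact trade-off.

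Two questions remain open. The sample version in Lemma 2 can require many draws in high dimension, and cheaper versions would be useful. The upper bound in Theorem 5 uses $P_Z$, and we have not determined the rate beyond the threshold when $P_Z$ is unknown.

## Appendix

### A Proofs of Lemmas 1 and 2

Condition on the generators and drop the index $W$.

**Proof of Lemma 1.** The bound by $e$ holds because $R$ is a contraction.

Write $Q_i=Q_{Z_i}$, and define $A:L_2(\bar Q)\to\mathbb R^{n_0}$ by $(Af)_i=n_0^{-1/2}Q_if$. Then $AA^*=G$. The range of $R$ is orthogonal to $p$ leading eigenvectors of $G$, so $\|RA\|_{\rm op}^2\le\lambda_{p+1}(G)$. Applying this coordinatewise to a Hilbert-valued function $a$ gives

$$
|R(Q_ia)_i|_j^2\le\lambda_{p+1}(G)\sup_x\|a(x)\|^2. \tag{4}
$$

For any $\Lambda$, put $a=\Lambda\phi-\phi$. Then $\|a\|\le2$ and

$$
\Delta(Z_i)=\{g(Z_i)-Q_i\Lambda\phi\}+Q_ia .
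$$

Use contraction on the first term and (4) on the second. Minkowski's inequality and the infimum over $\Lambda$ give the bound $\delta+2\sigma$.

Since $\lambda_{p+1}(G)\le\operatorname{tr}G/(p+1)$, it remains to show $\mathbb E\operatorname{tr}G\le I$. Assume $I<\infty$. With $0/0=0$,

$$
\operatorname{tr}G=\int\frac{\sum_iq_{Z_i}^2}{\sum_iq_{Z_i}}\,d\nu .
$$

For $\nu$-almost every $x$, the variables $V_i=q_{Z_i}(x)$ are i.i.d. and nonnegative with mean one. Let $V^*$ have the size-biased law of $V_1$. The function

$$
h(v)=n_0\mathbb E(v+V_2+\dots+V_{n_0})^{-1},\qquad v>0,
$$

is nonincreasing, and $\mathbb Eh(V^*)=n_0\mathbb E[V_1/\sum_iV_i]\le1$. Chebyshev's association inequality gives

$$
\mathbb E\frac{\sum_iV_i^2}{\sum_iV_i}=\mathbb E[V^*h(V^*)]\le\mathbb EV^*\,\mathbb Eh(V^*)\le\mathbb EV_1^2 .
$$

Integrating over $x$ finishes the proof. ∎

**Proof of Lemma 2.** The cell frequencies $\check Q_i$ are i.i.d. random probability vectors with mean $\nu$. The preceding trace argument therefore gives

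$$
\mathbb E\operatorname{tr}G\le\sum_{E\in\mathcal A:\,\nu(E)>0}\frac{\mathbb E\check Q_1(E)^2}{\nu(E)}\le\sum_{E\in\mathcal A:\,\nu(E)>0}\frac{\mathbb EQ_Z(E)^2+\nu(E)/M'}{\nu(E)}\le I+\frac{|\mathcal A|}{M'}.
$$

The bound by $e$ is unchanged, so assume the densities exist. Let $\bar a$ be the cellwise $\nu$-average of $a$. Then

$$
Q_ia=\check Q_i\bar a+(Q_i-\check Q_i)\bar a+\int a\,(q_{Z_i}-\bar q_{Z_i})\,d\nu .
$$

The last two terms have root mean square at most $2/\sqrt{M'}$ and $2\omega$. Apply (4), with $\check Q_i$ in place of $Q_i$, to the first. ∎

### B A perturbation bound

Put $S_j(a)=n_0^{-1/2}\sum_{i\in\mathcal J_j}a_i$ and $\mathcal N(a)=\sum_j\{\|S_j(a)\|+|a|_j\}$. Expanding squares gives

$$
nT(a)=\frac{n_0}{n_0-1}\sum_j\big(\|S_j(a)\|^2-|a|_j^2\big), \tag{5}
$$

and hence

$$
n|T(a')-T(a)|\le2\mathcal N(a'-a)\{\mathcal N(a'-a)+2\mathcal N(a)\}. \tag{6}
$$

For independent centered Hilbert-valued $V_l$ with $\|V_l\|\le c_l$, direct expansion gives

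$$
\mathbb E\Big\|\sum_lV_l\Big\|^4\le3\Big(\sum_lc_l^2\Big)^2. \tag{7}
$$

**Lemma 3.** *Let $\beta_W^2=\mathbb E_j|R\Delta_W|_j^2$ and*

$$
u=M^{-1/2}+\sqrt{p/n}+\beta_X+\beta_Y+\sqrt n\beta_X\beta_Y .
$$

*For every law,*

$$
\mathbb E_j\|S_j(\widetilde\zeta-\zeta)\|\le C(u+\sqrt p\,c_P),\qquad \mathbb E_j|\widetilde\zeta-\zeta|_j\le Cu .
$$

**Proof.** Unprimed arrays refer to $X$ and primed arrays to $Y$. Put $w_i=\phi_Z(Z_i)$. Let $\mathcal F$ be generated by the generators, the $Z_i$ in the fold, and any draws used to build $\Pi$. Until the last step, all moments are conditional on $\mathcal F$.

Write $\widehat\varepsilon_i=\theta_i+\Delta(Z_i)$, where $\theta_i=\varepsilon_i+\xi_i$ and $\xi_i$ is the Monte Carlo error. The pairs $(\varepsilon_i,\varepsilon_i')$ and the variables $\xi_i,\xi_i'$ are mutually independent and centered. Also $\|\theta_i\|\le4$ and $\mathbb E\|\xi_i\|^2\le1/M$, and likewise for the primed versions.

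Put $d=R\Delta$, which is $\mathcal F$-measurable. Then $\sum_i(\widetilde\zeta_i-\zeta_i)=E_1+\dots+E_5$, where

$$
\begin{aligned}
E_1&=\sum_i(\xi_i\otimes\theta_i'+\varepsilon_i\otimes\xi_i')\otimes w_i, &
E_2&=\sum_{l,m}\theta_l\otimes\theta_m'\otimes B_{lm},\\
E_3&=\sum_i(R\theta)_i\otimes d_i'\otimes w_i, &
E_4&=\sum_id_i\otimes(R\theta')_i\otimes w_i,\\
E_5&=\sum_id_i\otimes d_i'\otimes w_i, &
B_{lm}&=\sum_i\Pi_{il}\Pi_{im}w_i-\Pi_{lm}(w_l+w_m).
\end{aligned}
$$

The summands of $E_1$ are independent and centered, so $\mathbb E\|E_1\|^2\le Cn_0/M$.

For $E_2$, the identity $\Pi^2=\Pi$ gives

$$
\sum_{l,m}\Big\|\sum_i\Pi_{il}\Pi_{im}w_i\Big\|^2=\sum_{i,i'}\Pi_{ii'}^2\langle w_i,w_{i'}\rangle\le\operatorname{tr}\Pi\le2p. \tag{8}
$$

Hence $\sum_{l,m}\|B_{lm}\|^2\le18p$. Group the terms of $E_2$ by the set $\{l,m\}$ and center each group. Different groups are orthogonal, so $\mathbb E\|E_2-\mathbb EE_2\|^2\le Cp$. Only diagonal terms contribute to the mean, and Cauchy–Schwarz gives

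$$
\|\mathbb EE_2\|^2\le18p\sum_l\big\|\mathbb E[\varepsilon_l\otimes\varepsilon_l'\mid Z_l]\big\|^2 .
$$

Next, $E_3=\sum_l\theta_l\otimes\sum_iR_{li}(d_i'\otimes w_i)$. Independence and contraction give $\mathbb E\|E_3\|^2\le16n_0|d'|_j^2$. Likewise $\mathbb E\|E_4\|^2\le16n_0|d|_j^2$. Finally, $\|E_5\|\le n_0|d|_j|d'|_j$.

For the second claim, put $v=R\theta-\varepsilon=\xi-\Pi\theta$. Then

$$
\widetilde\zeta_i-\zeta_i=\big\{v_i\otimes(R\theta')_i+\varepsilon_i\otimes v_i'+(R\theta)_i\otimes d_i'+d_i\otimes(R\theta')_i+d_i\otimes d_i'\big\}\otimes w_i .
$$

By (7), the $L_4$ norms of $(R\theta)_i$ and $(R\theta')_i$ are at most $C$. Those of $v_i$ and $v_i'$ are at most $C(M^{-1/2}+\Pi_{ii}^{1/2})$. Moreover, $\sum_i\|d_i\|^2\|d_i'\|^2\le n_0^2|d|_j^2|d'|_j^2$. Therefore

$$
\mathbb E|\widetilde\zeta-\zeta|_j^2\le C\big(M^{-1}+p/n_0+|d|_j^2+|d'|_j^2+n_0|d|_j^2|d'|_j^2\big).
$$

Take square roots of the conditional second-moment bounds and average over $\mathcal F$. Jensen's inequality and $\mathbb E_j[|d|_j|d'|_j]\le\beta_X\beta_Y$ give both claims. ∎

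### C Proofs of Theorems 1–3

**The expansion.** Suppose $c_P=O(n^{-1/2})$. This includes $H_0$, where $c_P=0$. Since $\|\zeta\|\le4$ and $\|\mu\|\le c_P$, we have $\mathcal N(\zeta)=O_p(1)$. Lemma 1, or Lemma 2, gives $\beta_W=O_p(\rho_W)$. By Lemma 3 and the conditional Markov inequality,

$$
\mathcal N(\widetilde\zeta-\zeta)=O_p\big(M^{-1/2}+\sqrt{p/n}+\rho_X+\rho_Y+\sqrt n\rho_X\rho_Y\big)=o_p(1).
$$

Now (6) gives (3).

**The limit.** Suppose $\sqrt n\mu\to\mu_0$ and $\Sigma\to\Sigma_0$ in trace norm. This includes a fixed null law. Finite-dimensional projections of $S_j(\zeta)$ converge by Lindeberg's theorem. Trace-norm convergence makes the variance outside a large enough finite-dimensional subspace uniformly small.

Thus the independent sums $S_j(\zeta)$ converge in law to $\mathcal G_j+\mu_0/\sqrt J$. Also $|\zeta|_j^2\to\operatorname{tr}\Sigma_0$ in probability. Equations (5) and (3) give the stated limits.

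**The bootstrap.** Let $\mathbb E^*$ average over the multipliers, and write $\eta a=(\eta_ia_i)_i$. For any array,

$$
\mathbb E^*\mathcal N(\eta a)\le2\sum_j|a|_j. \tag{9}
$$

By (6), (9) and Lemma 3, it suffices to treat $nT(\eta\zeta)$.

Given the data, the $S_j(\eta\zeta)$ are independent $N(0,\widehat\Sigma_j)$, where $\widehat\Sigma_j=n_0^{-1}\sum_{i\in\mathcal J_j}\zeta_i\otimes\zeta_i$. Boundedness gives $\|\widehat\Sigma_j-\Sigma_0\|_{\rm HS}\to0$ in probability.

The variable $\|S_j(\eta\zeta)\|^2-\operatorname{tr}\widehat\Sigma_j$ is a centered $\chi^2$ series weighted by the eigenvalues of $\widehat\Sigma_j$. By the Hoffman–Wielandt inequality, it can be coupled with the series for $\Sigma_0$ within $L_2$ distance $\sqrt2\|\widehat\Sigma_j-\Sigma_0\|_{\rm HS}$. Further, $|\eta\zeta|_j^2-\operatorname{tr}\widehat\Sigma_j$ has conditional mean zero and variance $O(1/n)$. By (5), the conditional law converges to that of $T^\dagger(0)$.

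If $\Sigma_0\ne0$, every $T^\dagger(\mu_0)$ has a continuous distribution, and the support of $T^\dagger(0)$ is an interval. The bootstrap quantile therefore converges. This proves Theorem 2 and part 1 of Theorem 3.

**Consistency.** Under part 2 of Theorem 3, Lemma 3 and $p=o(n)$ give

$$
S_j(\widetilde\zeta)=\sqrt{n_0}\,\mu+o_p(\sqrt n\|\mu\|),\qquad|\widetilde\zeta|_j=O_p(1).
$$

Hence $n\widetilde T_J\to\infty$ in probability. By (5) and (9), the quantile of $n\widetilde T_J^*$ is $O_p(1)$. ∎

### D Least favorable generators and mixtures

Partition $\mathbb R^{d_Z}$ into $L$ cells of $P_Z$-probability $1/L$, and let $\ell(z)$ be the cell containing $z$. Restrict each of $X$ and $Y$ to two points, coded $\pm1$. On these points, $\phi_W(W)$ equals a constant plus $Wv_W$, where $0<\|v_W\|\le1$. Put

$$
\kappa=\|v_X\|\,\|v_Y\|\,\|\mathbb E\phi_Z(Z)\|>0 .
$$

**Lemma 4.** *For $2\le k\le L$ there is a generator with $I_W\le k$ and the following property. If $\mathbb E[W\mid Z]=t\,s_{\ell(Z)}$ for some $s\in\{\pm1\}^L$, $\epsilon\in[0,1]$ and $0\le t\le(\epsilon+\sqrt{k/L})/4$, then $\delta_W\le\epsilon$.*

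**Proof.** Let $K=\lfloor k/2\rfloor\ge k/4$, and let $m$ be the least odd integer with $m\ge L/K$. Then $m\le6L/k$. Label the cells by distinct pairs $(a,r)\in\{1,\dots,K\}\times\{1,\dots,m\}$. Set $s_{(a,r)}=1$ for unused pairs.

In cell $(a,r)$, the generator outputs $(a,U)$. Here $U\in\{\pm1\}^m$ has $U_r=1$ and independent fair signs elsewhere. Encode these finitely many outputs as distinct points of $\mathbb R^{d_W}$. Then

$$
I_W=\sum_x\frac{\mathbb EQ_Z(x)^2}{\mathbb EQ_Z(x)}\le\sum_x\max_zQ_z(x)\le K2^m2^{-(m-1)}\le k .
$$

Consider $\operatorname{sign}(\sum_{r'}s_{(a,r')}U_{r'})$, which is a function of the output. In cell $(a,r)$, symmetry shows that its mean is $s_{(a,r)}$ times the probability that the other $m-1$ signs sum to zero. That probability is

$$
\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{\sqrt{2m}}\ge\frac14\sqrt{k/L}.
$$

Mixing this sign with a fair coin defines a Markov kernel whose output has conditional mean $t's_{\ell(Z)}$, where $t'=\min(t,\sqrt{k/L}/4)$. The remaining error is $(t-t')\|v_W\|\le\epsilon$. ∎

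Let $0\le t_X\le t_Y\le1/2$ and $\tau=t_Xt_Y$. Define three laws, all with $\mathbb E[Y\mid Z]=t_Ys_{\ell(Z)}$, by

$$
P_s^0:\ \mathbb E[X\mid Y,Z]=0,\qquad P_s^1:\ \mathbb E[X\mid Y,Z]=t_Xs_{\ell(Z)},\qquad P_s^2:\ \mathbb E[X\mid Y,Z]=\tau Y .
$$

The first two are null. Under the third,

$$
\mathbb E[X\mid Z]=\tau t_Ys_{\ell(Z)},\qquad \|\mu\|=\tau(1-t_Y^2)\kappa\ge3\tau\kappa/4 .
$$

If $t_W\le(\epsilon_W+\sqrt{k_W/L})/4$ for both $W$, all three lie in $\mathcal P(Q)$ for the generators of Lemma 4. When $t_X>t_Y$, exchange the roles of $X$ and $Y$.

Let $\bar P^0,\bar P^1,\bar P^2$ be the $n$-sample laws averaged over uniform $s$.

**Lemma 5.** *If $L\ge n$, then*

$$
\mathrm{KL}(\bar P^1\|\bar P^0)\le e^{16}n\tau^2,\qquad \mathrm{KL}(\bar P^1\|\bar P^2)\le e^{16}n^2\tau^2/L .
$$

**Proof.** The three mixtures give the same law to $(Y_i,Z_i)_{i\le n}$. Condition on these variables. The cells are then independent under each mixture.

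Consider a cell with $N\ge1$ observations. The posterior mean of its sign is $\pi=\tanh\{\operatorname{artanh}(t_Y)\sum_iy_i\}$, so $|\pi|\le Nt_Y$. Relative to the uniform law on $\{\pm1\}^N$, the conditional densities of its $X$-values are

$$
f^0=1,\qquad f^1=\frac{1+\pi}2\prod_i(1+t_Xx_i)+\frac{1-\pi}2\prod_i(1-t_Xx_i),\qquad f^2=\prod_i(1+\tau y_ix_i).
$$

Expand these in the orthonormal monomials $\prod_{i\in S}x_i$. The linear coefficients of $f^1$ have modulus $t_X|\pi|\le N\tau$, and the higher ones at most $t_X^2\le\tau$. Every nonconstant coefficient of $f^2$ has modulus at most $\tau$, and $f^2\ge2^{-N}$.

By Parseval's identity, both $\chi^2(f^1\|f^0)$ and $\chi^2(f^1\|f^2)$ are at most $4^N(N+1)^2\tau^2\le16^N\tau^2$. If $N=1$, then $\pi=t_Yy_1$ and $f^1=f^2$.

Since $\mathbb P(N=r)\le(n/L)^r/r!$ and $n\le L$,

$$
\mathbb E[16^N\mathbf 1\{N\ge r\}]\le e^{16}(n/L)^r .
$$

Use $\mathrm{KL}\le\chi^2$ and sum over the $L$ cells, with $r=1$ for the first claim and $r=2$ for the second. ∎

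### E Proofs of Theorem 4 and Proposition 1

**Theorem 4, part 1.** Take $\rho_W=\epsilon_W+\sqrt{k_W/(p+1)}$. Since $p+1\ge n\sqrt{u_n}$, we have $\sqrt n\rho_X\rho_Y\le\sqrt{u_n}$ for large $n$. Each $\rho_W$ is at least $n^{-1/2}$, so both tend to zero. By Lemma 1, Theorem 1 applies along every sequence of laws in $\mathcal P_0(Q)$. This gives uniformity.

**Theorem 4, part 2.** Use the generators of Lemma 4 with $L=n$. Pass to a subsequence on which $u_n\ge16c_0>0$. Choose $t_W\le(\epsilon_W+\sqrt{k_W/n})/4$ with $\tau=c_0/\sqrt n$. Then $t_W\to0$, and along a further subsequence we may assume $t_X\le t_Y$.

Suppose $T'$ is oracle equivalent. Define the statistic $T^\circ=T(\zeta^\circ)$, where

$$
\zeta_i^\circ=X_iY_i\,v_X\otimes v_Y\otimes\phi_Z(Z_i).
$$

Under $P_s^0$, the differences $\zeta_i^\circ-\zeta_i$ are centered and have norm at most $t_Y$. By (6), $n(T^\circ-T_J)\to0$ in probability, uniformly in $s$. Hence $n(T'-T^\circ)\to0$ under $\bar P^0$.

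For every event $E$, data processing gives

$$
\bar P^1(E)\log\frac1{\bar P^0(E)}\le\mathrm{KL}(\bar P^1\|\bar P^0)+\log2 .
$$

The right side is bounded by Lemma 5. Thus $n(T'-T^\circ)\to0$ under $\bar P^1$ as well. Oracle equivalence now implies $n(T^\circ-T_J)\to0$ in probability when $s$ is uniform and the data follow $P_s^1$.

But under every $P^1_s$, this variable has mean $n\tau^2\kappa^2=c_0^2\kappa^2>0$. Its second moment is uniformly bounded by (5) and (7). Uniform integrability gives a contradiction. ∎

**Proposition 1.** For each $W$, use the generator of Lemma 4 with $L=\lceil\sqrt{nk_W}\rceil$, and put $t=\sqrt{k_W/L}/4$. Let $\mathbb E[W\mid Z]=ts_{\ell(Z)}$, and let the other variable be an independent fair sign. These laws lie in $\mathcal P_0(Q)$.

Changing one coordinate of $s$ changes the sample law by Kullback–Leibler divergence

$$
\frac nL\,t\log\frac{1+t}{1-t}\le\frac{3nt^2}L\le\frac3{16},
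$$

and hence by total variation at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $s$ has worst-case expected Hamming error at least $L/4$.

Each differing sign contributes $4t^2\|v_W\|^2/L$ to the squared distance between the corresponding functions $g_W$. Rounding $\check g_W$ to the nearest of these functions at most doubles its error. Its worst-case risk is therefore at least $t^2\|v_W\|^2/4\ge c\sqrt{k_W/n}$. ∎

### F Proof of Theorem 5

Put $r_n=\min_{L\ge n}\{\sqrt L/n+b(L)\}$, where $L$ is an integer. Write

$$
b(L)=\epsilon_X\epsilon_Y+A_1L^{-1/2}+A_2L^{-1},\qquad A_1=\epsilon_X\sqrt{k_Y}+\epsilon_Y\sqrt{k_X},\qquad A_2=\sqrt{k_Xk_Y}.
$$

The arithmetic–geometric mean inequality and the choice $L=\lceil\max\{n,A_1n,(A_2n)^{2/3}\}\rceil$ show that

$$
r_n\asymp n^{-1/2}+\epsilon_X\epsilon_Y+(A_1/n)^{1/2}+(A_2/n^2)^{1/3}.
$$

This is the stated order, so it remains to prove $r_n^*\asymp r_n$.

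**Lower bound.** Suppose some $L\ge n$ satisfies $b(L)\ge\sqrt L/n$, and take the largest. Then $r_n\le2\sqrt{L+1}/n\le3\sqrt L/n$. In Appendix D we can choose $\tau=e^{-9}\sqrt L/n\le b(L)/16$.

By Lemma 5 and Pinsker's inequality, $\bar P^1$ and $\bar P^2$ are at total variation distance less than $1/2$. No test then has both error probabilities at most $1/4$. Hence $r_n^*\ge3\tau\kappa/4$.

If no such $L$ exists, then $r_n\le2n^{-1/2}$. Let $(X,Y)$ be fair signs independent of $Z$, with correlation either $0$ or $1/(2\sqrt n)$. Both laws have zero deficiencies, and their sample laws have Kullback–Leibler divergence at most $1/4$. Hence $r_n^*\ge\kappa/(2\sqrt n)$.

**Upper bound.** The operator $f\mapsto(z\mapsto Q_z^Wf)$ from $L_2(\nu)$ to $L_2(P_Z)$ has squared Hilbert–Schmidt norm $I_W\le k_W$. Its $(L+1)$th singular value is thus at most $\sqrt{k_W/L}$.

Let $\Gamma$ be the orthogonal projection onto the span of the $L$ leading left singular functions of both operators. It has rank at most $2L$ and a kernel $\Gamma(z,z')$. Since $\|\Lambda\phi_W\|\le1$,

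$$
\|g_W-\Gamma g_W\|_{L_2(P_Z)}\le\epsilon_W+\sqrt{k_W/L}.
$$

Define

$$
F(z,z')=\Gamma(z,z')\{\phi_Z(z)+\phi_Z(z')\}-\mathbb E[\Gamma(z,Z)\Gamma(Z,z')\phi_Z(Z)]
$$

and

$$
\widehat\mu=\frac1n\sum_i\phi_X(X_i)\otimes\phi_Y(Y_i)\otimes\phi_Z(Z_i)-\frac1{n(n-1)}\sum_{i\ne l}\phi_X(X_i)\otimes\phi_Y(Y_l)\otimes F(Z_i,Z_l).
$$

Taking expectations gives

$$
\mathbb E\widehat\mu-\mu=\mathbb E\big[(g_X-\Gamma g_X)(Z)\otimes(g_Y-\Gamma g_Y)(Z)\otimes\phi_Z(Z)\big],
$$

which has norm at most $b(L)$.

The calculation in (8), with integrals in place of sums, gives $\mathbb E\|F(Z,Z')\|^2\le18L$. For $g\in\{g_X,g_Y\}$,

$$
\mathbb E[g(Z')\otimes F(z,Z')]=\Gamma g(z)\otimes\phi_Z(z)+\Gamma\{(g-\Gamma g)\otimes\phi_Z\}(z),
$$

and this function has $L_2(P_Z)$ norm at most $2$. Both first-order projections of the double sum are therefore bounded in $L_2$. Hoeffding's decomposition gives

$$
\mathbb E\|\widehat\mu-\mathbb E\widehat\mu\|^2\le C(1/n+L/n^2).
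$$

For the minimizing $L$, we obtain $\mathbb E\|\widehat\mu-\mu\|\le C_0r_n$ on $\mathcal P(Q)$, with $C_0$ absolute. Reject when $\|\widehat\mu\|>4C_0r_n$. By Markov's inequality, the size is at most $1/4$, and the power is at least $3/4$ whenever $\|\mu\|\ge8C_0r_n$. ∎

## References

Aradillas Fernandez, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bergen, L., Sejdinovic, D. and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *J. Amer. Statist. Assoc.* 113.

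Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

He, Z., Pogodin, R., Li, Y., Deka, N., Gretton, A. and Sutherland, D. J. (2025). On the hardness of conditional independence testing in practice. arXiv:2512.14000.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Miyazaki, R. and Uematsu, Y. (2025). Testing conditional independence via the spectral generalized covariance measure: beyond Euclidean data. arXiv:2511.15453.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

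Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Schulte, R., Rügamer, D. and Nagler, T. (2025). Adjustment for confounding using pre-trained representations. arXiv:2506.14329.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shi, C., Xu, T., Bergsma, W. and Li, L. (2021). Double generative adversarial networks for conditional independence testing. *J. Mach. Learn. Res.* 22.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Zhai, R., Liu, B., Risteski, A., Kolter, Z. and Ravikumar, P. (2023). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. arXiv:2306.00788.

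Zhang, Y., Huang, L., Yang, Y. and Shao, X. (2024). Doubly robust conditional independence testing with generative neural networks. arXiv:2407.17694.

Zhang, Y., Yang, Y. and Shao, X. (2026). Conditional independence testing for random objects via generative models. arXiv:2611.28222.
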